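# Exact Error Exponents for Energy-Constrained Active Fault Diagnosis of Stable Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the probability of misidentifying a fault can decay when a linear Gaussian system is probed through its reference. The system has finitely many known, stable modes with a common equilibrium. The mode is constant during the test, and the Kalman filters are in steady state. The probing energy is at most $TP$ on each interval of $T$ steps. We let the test length, and then $T$, tend to infinity. The exact error exponent is obtained for arbitrary causal feedback, and for *at once* inputs, which are committed at the start of each interval. For two modes it is given by a Riccati recursion. For more modes it is the value of a Hamilton–Jacobi equation with an explicit Hamiltonian. For any number of modes, committing at once loses at most a factor of two, and this constant is sharp. In contrast, inputs fixed before the test can lose an arbitrarily large factor.

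## 1 Introduction

A fault-tolerant controller must learn which fault has occurred while disturbing the plant as little as possible. Active fault diagnosis does this by injecting a limited probing signal [1]. For linear Gaussian models, a common design minimizes a Bhattacharyya-type bound on the misidentification probability [2].

Hosseinzadeh, Kolmanovsky, Baruah and Sinopoli [3] build this design into their At Once Reference Governor. The governor commits a reference sequence for a whole interval, and a Multi-Model Adaptive Estimator (MMAE) selects the most probable mode. Their scheme raises three questions. How small can the misidentification probability be under any probing law? How much is lost by committing the sequence at once? Which distance between the modes determines the answer?

Feedback in diagnosis has been studied for sequential tests with linear feedback [4] and for bounded uncertainty [5], [6]. Limits on the information that can be gathered safely appear in [7].

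Optimal fixed-length error exponents have mainly been studied for memoryless experiments. Without a cost constraint, feedback does not improve the exponent for two hypotheses [8], [9], although it can for more [9]. Game-theoretic descriptions for finitely many memoryless experiments are developed in [10], [11], and [11] uses differential games. These results do not cover a dynamical system, where past noise changes the information produced by the next input. To our knowledge, the optimal closed-loop exponent was not known even for two linear Gaussian modes.

This paper answers the three questions for stable modes with steady-state filters and a common equilibrium, under an energy budget on long intervals. The main contributions are:

1. the exact exponents of feedback and at once probing, for any finite number of modes (Theorem 1);
2. a proof that feedback at most doubles the at once exponent (Theorem 2), where the factor two is sharp (Theorem 3);
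3. a proof that the at once exponent can exceed the open-loop exponent by any factor (Theorem 4).

The second result parallels the factor-two bound for Gaussian feedback capacity [12]. The proofs use several established ideas: the link between exponential-quadratic costs and dynamic games [13], [14], a virtual queue for a budget [15], and extremal aiming [16].

Section 2 states the problem. Section 3 studies detection over intervals, and Section 4 derives the optimal exponents. Section 5 gives two examples, and Section 6 concludes.

**Notation.** For $X\succeq0$, $\|x\|_X^2=x^\top Xx$. The probability simplex in $\mathbb R^f$ is $\mathcal S$, and $\mathbf 1$ is the vector of ones. Vector inequalities are entrywise. The second smallest entry of $D\in\mathbb R^f$ is $\psi(D)$. Integrals are over output sequences. The letter $c$ denotes a constant that may change between occurrences.

## 2 Problem Statement

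Consider a prestabilized system with modes $\mu\in\{1,\dots,f\}$, $f\ge2$:
$$x(t+1)=A_\mu x(t)+B_\mu v(t)+\omega_\mu(t),\qquad y(t)=C_\mu x(t)+\xi_\mu(t).$$
The noises are zero-mean, white and Gaussian. The input $v$ is the probing part of the reference. All signals are deviations from an equilibrium common to the modes.

**Assumption 1.** The mode is constant during the test, and each $A_\mu$ is Schur. The Kalman filter of each mode starts in steady state from a known estimate. Its innovation covariance is $\Sigma_\mu\succ0$, its predictor gain is $L_\mu$, and $F_\mu=A_\mu-L_\mu C_\mu$ is Schur.

Stack the one-step state predictions $\chi_\mu$ into $\chi$. Stack the matrices $B_\mu$ and $L_\mu$ into $B$ and $L$, and let $F=\operatorname{diag}(F_\mu)$. The filter bank is
$$\chi(t+1)=z(t)+Bv(t),\qquad z(t)=F\chi(t)+Ly(t),\tag{1}$$
with $z(0)$ given. In mode $\mu$, the law of $y(t)$ given the past is $\mathcal N(C_\mu\chi_\mu(t),\Sigma_\mu)$. Only this description is used below.

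Fix $P>0$. An input law is *admissible* if, on every sample path,
$$\sum_{t=iT}^{(i+1)T-1}\|v(t)\|^2\le TP,\qquad i=0,1,\dots\tag{2}$$
We compare three classes of admissible laws.

- **Feedback (fb):** $v(t)$ is any measurable function of $y(1),\dots,y(t)$.
- **At once (ao):** all inputs of interval $i$ are measurable functions of $y(1),\dots,y(iT)$.
- **Open loop (ol):** all inputs are fixed before the test.

Let $p_\mu$ be the density of $y(1),\dots,y(n)$ in mode $\mu$. With equal priors, the MMAE decision is optimal and errs with probability $J=f^{-1}\int(\sum_\mu p_\mu-\max_\mu p_\mu)$. If $p_{(2)}$ is the pointwise second largest density, then
$$f^{-1}\int p_{(2)}\le J\le\int p_{(2)}.\tag{3}$$
Other positive priors change the optimal error by a bounded factor. Independent randomization does not help, since one can condition on it.

**Problem 1.** Let $J_{\mathcal C}(n,T)$ be the infimum of $J$ over the class $\mathcal C$. Determine and compare
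$$E_{\mathcal C}=\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ -\frac1n\log J_{\mathcal C}(n,T).\tag{4}$$

**Remark 1.** An amplitude bound $\|v(t)\|\le\vartheta$, as used at steady state in [3], implies (2) with $P=\vartheta^2$ for every $T$. Thus $E_{\rm fb}$ bounds the exponent of every such scheme under Assumption 1. The inputs constructed below satisfy (2), but may have large peaks.

## 3 Detection Rates over Intervals

For $s\in\mathcal S$, write $p^s=\prod_\mu p_\mu^{s_\mu}$. Hölder's inequality gives $\int p^s\le1$ for every causal input law, horizon and initial state. This section finds the best decay rate of this integral.

### 3.1 Preliminaries

The one-step factor of $p^s$ is proportional to $\exp(-q_s/2)$, where
$$q_s(\chi,y)=\sum_\mu s_\mu\|y-C_\mu\chi_\mu\|^2_{\Sigma_\mu^{-1}}.$$
From zero initial conditions, the whitened residual of filter $\mu$ is $W_\mu(y-G_\mu v)$, with
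$$G_\mu(\zeta)=C_\mu(\zeta I-A_\mu)^{-1}B_\mu,\qquad W_\mu(\zeta)=\Sigma_\mu^{-1/2}\big(I-C_\mu(\zeta I-F_\mu)^{-1}L_\mu\big).$$
Both $W_\mu$ and its inverse are stable. For a transfer function $G$, let
$$d_s(G)=\sup_{|\zeta|=1}\lambda_{\max}\Big(\sum_\mu s_\mu(G-G_\mu)^*W_\mu^*W_\mu(G-G_\mu)\Big).$$
The pointwise minimizer is
$$\bar G_s=\Big(\sum_\mu s_\mu W_\mu^*W_\mu\Big)^{-1}\sum_\mu s_\mu W_\mu^*W_\mu G_\mu.$$
It is rational and has no poles on the unit circle, but it is generally noncausal. Define two measures of separation between the modes:
$$\kappa(s)=d_s(\bar G_s),\qquad g(s)=\inf\{d_s(G):G\text{ stable and strictly causal}\}.\tag{5}$$
Then $\kappa(s)\le g(s)<\infty$. Computing $g(s)$ is an $H_\infty$ model-matching problem.

For $\gamma>0$, consider the Riccati recursion with $Y_0=0$ and
$$\begin{aligned}\|\chi\|^2_{X_k}&=\min_y\big\{q_s(\chi,y)+\|F\chi+Ly\|^2_{Y_k}\big\},\\ \|z\|^2_{Y_{k+1}}&=\max_v\big\{\|z+Bv\|^2_{X_k}-\gamma\|v\|^2\big\}.\end{aligned}\tag{6}$$
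The second step requires $\gamma I-B^\top X_kB\succ0$. Denote the optimizers by $y=K_k\chi$ and $v=\Lambda_kz$, so that $\Lambda_k=(\gamma I-B^\top X_kB)^{-1}B^\top X_k$. Put
$$S(Y)=\sum_\mu s_\mu\Sigma_\mu^{-1}+L^\top YL,\qquad \varphi_s(Y)=\tfrac12\log\det S(Y)+\tfrac12\sum_\mu s_\mu\log\det\Sigma_\mu.$$
On $Y\succeq0$, the function $\varphi_s$ is nondecreasing and concave. Concavity of $\log\det$ gives $\varphi_s(0)\ge0$. Completing squares gives
$$q_s(\chi,y)+\|F\chi+Ly\|_{Y_k}^2=\|\chi\|^2_{X_k}+\|y-K_k\chi\|^2_{S(Y_k)},\tag{7}$$
$$\|z+Bv\|^2_{X_k}-\gamma\|v\|^2=\|z\|^2_{Y_{k+1}}-\|v-\Lambda_kz\|^2_{\gamma I-B^\top X_kB}.\tag{8}$$

A superscript $\circ$ denotes the passive recursion, in which $v=0$ and $Y^\circ_{k+1}=X^\circ_k$. For a fixed sequence $v$ of $k$ inputs and $z(0)=z$, let
$$\Phi_k(z,v)=\min_{y(1),\dots,y(k)}\sum_{t=1}^kq_s(\chi(t),y(t)),$$
subject to (1). This is a positive semidefinite quadratic form in $(z,v)$, and $\Phi_k(z,0)=\|z\|^2_{Y_k^\circ}$.

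**Lemma 1.** Fix $s\in\mathcal S$.

1. The matrices $Y^\circ_k$ increase to a limit $Y^\circ$.
2. $g(s)=\sup_{k,\,v\ne0}\Phi_k(0,v)/\|v\|^2$.
3. For $\gamma>g(s)$, recursion (6) is well defined, $B^\top X_kB\preceq g(s)I$, and $Y_k$ increases to a limit $Y_\gamma$ with
$$Y^\circ\preceq Y_\gamma\preceq\frac{\gamma}{\gamma-g(s)}Y^\circ.\tag{9}$$
4. The limiting gains $K^\circ$ and $K_\gamma$ make $F+LK^\circ$ and $F+LK_\gamma$ Schur.

Part 2 is a form of Arveson's distance formula [17]. We include a proof because it also yields (9).

**Proof.** The forms $\Phi_k(z,0)$ increase with $k$. They are bounded by $c\|z\|^2$, as is seen by taking $y=0$. This proves part 1.

Let $b$ be the supremum in part 2. Taking $y=Gv$, with $G$ stable and strictly causal, shows that $b\le g(s)$.

Let $\gamma>b$, and suppose that $Y_0,\dots,Y_k$ are defined. Fix $z$ and a first input $u$. Generate the next $k$ inputs and all $k+1$ outputs by the optimizers of (6), and let $v$ be the resulting sequence of $k+1$ inputs.

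Summing (7) and (8) expresses $\sum q_s-\gamma\sum\|v(t)\|^2$ as $\|z+Bu\|^2_{X_k}-\gamma\|u\|^2$ plus signed squares that vanish on this trajectory. Its gradient with respect to the outputs therefore vanishes there. It is convex in the outputs, so these outputs attain $\Phi_{k+1}(z,v)$. Since $\sqrt{\Phi_{k+1}}$ is a seminorm,
$$\begin{aligned}\|z+Bu\|^2_{X_k}-\gamma\|u\|^2&=\Phi_{k+1}(z,v)-\gamma\|v\|^2\\&\le\big(\|z\|_{Y^\circ}+\sqrt b\,\|v\|\big)^2-\gamma\|v\|^2.\end{aligned}$$

Setting $z=0$ and using $\|v\|\ge\|u\|$ gives $B^\top X_kB\preceq bI$, so $Y_{k+1}$ is defined. Maximizing the last expression over $\|v\|$ gives $Y_{k+1}\preceq\frac{\gamma}{\gamma-b}Y^\circ$. Both steps of (6) are monotone. Hence $Y_k$ increases, dominates $Y^\circ_k$, and converges. Identities (7) and (8) hold in the limit.

Let $K$ be either limiting gain, and set $y=K\chi$ and $v=0$. By (7) and (8), $\sum_tq_s<\infty$. Choose $\mu$ with $s_\mu>0$. Its residual is square summable. Since $A_\mu$ is Schur, so are $\chi_\mu$ and $y$. Since $F$ is Schur, so is $\chi$. Thus $F+LK$ is Schur.

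Finally, $y=K_\gamma\chi$ defines a stable, strictly causal map from $v$ to $y$. For $z(0)=0$, (7) and (8) give
$$\sum q_s\le\gamma\sum\|v(t)\|^2.\tag{10}$$
Hence $g(s)\le\gamma$ for every $\gamma>b$, and so $g(s)=b$. ∎

### 3.2 The Rates: Formulation and Properties

Let $H_0(s)=\varphi_s(Y^\circ)$, and define
$$\begin{aligned}H_{\rm ol}(s)&=H_0(s)+\tfrac12\kappa(s)P,\\ H_{\rm ao}(s)&=H_0(s)+\tfrac12g(s)P,\\ H_{\rm fb}(s)&=\inf_{\gamma>g(s)}\big\{\varphi_s(Y_\gamma)+\tfrac12\gamma P\big\}.\end{aligned}\tag{11}$$

#### 3.2.1 Determination of the Input

**Lemma 2.** Let $\mathcal C\in\{\mathrm{ao},\mathrm{fb}\}$, $s\in\mathcal S$ and $\varepsilon>0$. For all large $T$, there is an admissible one-interval law in $\mathcal C$, depending measurably on $z(0)$, such that for every $z(0)$,
$$\int p^s\le\exp\big(-T(H_{\mathcal C}(s)-\varepsilon)\big).$$

**Proof.** *At once inputs.* For a fixed sequence of $k$ inputs, Gaussian integration gives
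$$\int p^s=\exp\Big(-\sum_{j<k}\varphi_s(Y_j^\circ)-\tfrac12\Phi_k(z,v)\Big).\tag{12}$$
Indeed, the determinant factor does not depend on $(z,v)$, and (7) evaluates it.

Let $\gamma'<g(s)$. By Lemma 1, some finite waveform $\bar v$ of unit energy has $\Phi_k(0,\bar v)\ge\gamma'$. Padding it with zeros preserves this inequality. For any $z$ and $a$, the average of $\Phi_k(z,\pm a\bar v)$ is $\Phi_k(z,0)+a^2\Phi_k(0,\bar v)$. Hence one sign gives
$$\Phi_k(z,\pm a\bar v)\ge\gamma'a^2.\tag{13}$$
Take $a^2=TP$ and $\gamma'$ close to $g(s)$. Since $\varphi_s(Y_j^\circ)\to H_0(s)$, (12) proves the claim.

*Feedback inputs.* Write $H=H_{\rm fb}(s)$. If $H=0$, take $v=0$. Otherwise we proceed in two steps.

*Step 1: blocks of bounded energy.* Fix $\gamma>0$ with $\gamma\ne g(s)$. We claim that, for all large $\ell$, there is an $\ell$-step law whose energy $\eta=\sum\|v(t)\|^2$ is uniformly bounded and which satisfies, for every $z(0)$,
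$$\int p^s\exp(\gamma\eta/2)\le\exp\big(-\ell(H-\gamma P/2-\varepsilon)\big).\tag{14}$$

If $\gamma<g(s)$, use (13) with $\gamma<\gamma'<g(s)$. The left side is at most $\exp(-(\gamma'-\gamma)a^2/2)$, so a large $a$ suffices.

Let $\gamma>g(s)$. Apply $v(j)=\Lambda_{k-1-j}z(j)$ for $j=0,\dots,k-1$. By (7), (8) and successive integration,
$$\int p^s\exp(\gamma\eta/2)=\exp\Big(-\sum_{j<k}\varphi_s(Y_j)-\tfrac12\|z(0)\|^2_{Y_k}\Big).\tag{15}$$

This law has unbounded energy, so we truncate it. Since $X_j\preceq Y_\gamma$, (9) gives a constant $a$ with $\|\Lambda_jz\|\le a\|z\|_{Y^\circ}$ for all $j$. Since $0\preceq Y_j^\circ\uparrow Y^\circ$, there is $k_0$ with $Y^\circ_{k_0}\succeq Y^\circ/2$.

Put $\ell=k+k_0$, and use $v=0$ in the last $k_0$ steps. Also, at the first $j<k$ with $\|z(j)\|_{Y^\circ}>R_j$, abort and use $v=0$ from then on. The energy is at most $a^2\sum_{j<k}R_j^2$.

Paths without an abort contribute at most (15). By (12) and $\int p^s\le1$, paths aborted at $j$ contribute at most
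$$\exp\Big(\tfrac12\gamma a^2\sum_{i<j}R_i^2-\tfrac14R_j^2\Big).$$
Choose $R_0,R_1,\dots$ successively so that each of these terms is at most $k^{-1}\exp(-\sum_{i<k}\varphi_s(Y_i))$. The total is then at most $2\exp(-\sum_{i<k}\varphi_s(Y_i))$. Since $\varphi_s(Y_i)\to\varphi_s(Y_\gamma)\ge H-\gamma P/2$, claim (14) follows.

*Step 2: enforcing the budget.* Let $\Gamma=4H/P$. Choose $P'\in[P/2,P)$ and a finite grid of positive numbers different from $g(s)$, so that each $\gamma\in[0,\Gamma)$ has a grid point $\hat\gamma\ge\gamma$ with $\hat\gamma P-\gamma P'\le2\varepsilon$. Apply Step 1 to the grid, with a common length $\ell$ and energy bound $\bar\eta$.

Assign to $\gamma<\Gamma$ the law of $\hat\gamma$, and to $\gamma\ge\Gamma$ the law $v=0$. Then, for every $\gamma\ge0$,
$$\int p^s\exp\big(\gamma(\eta-\ell P')/2\big)\le\exp\big(-\ell(H-2\varepsilon)\big).\tag{16}$$

Split the interval into $\lfloor T/\ell\rfloor$ blocks, followed by zero inputs. In block $i$, use the law assigned to $\gamma_i=\theta_i/M$, where
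$$\theta_0=0,\qquad\theta_{i+1}=\max\{0,\theta_i+\eta_i-\ell P'\}.$$
Choose $M$ so that $(\bar\eta+\ell P)^2/(4M)\le\ell\varepsilon$. Then
$$\frac{\theta_{i+1}^2-\theta_i^2}{4M}\le\tfrac12\gamma_i(\eta_i-\ell P')+\ell\varepsilon.$$
The left sides have a nonnegative sum. Applying (16) block by block therefore gives
$$\int p^s\le\exp\big(-\lfloor T/\ell\rfloor\ell(H-3\varepsilon)\big).$$
No energy is spent when $\theta_i\ge M\Gamma$, so $\theta_i\le M\Gamma+\bar\eta$ always. The total energy is thus at most $TP'+M\Gamma+\bar\eta$, which is at most $TP$ for large $T$. Rescaling $\varepsilon$ completes the proof. ∎

#### 3.2.2 Output Laws That Confuse the Modes

For the converse, we construct an output law that stays close to the modes in weighted relative entropy.

**Lemma 3.** Let $\mathcal C\in\{\mathrm{ol},\mathrm{ao},\mathrm{fb}\}$, $s\in\mathcal S$ and $\varepsilon>0$. There are constants $c$, $\rho\in(0,1)$ and $T_0$, and a neighborhood $\mathcal U$ of $s$ in $\mathcal S$, with the following property.

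Let $T\ge T_0$, and let $N$ be a multiple of $T$. For every $z(0)$ and every admissible $N$-step law in $\mathcal C$, there is a positive output density $Q$, generated causally from independent standard Gaussian vectors $w(t)$, such that $\Delta_\mu=\log(Q/p_\mu)$ satisfies
$$\mathbb E_Q\langle s',\Delta\rangle\le N(H_{\mathcal C}(s)+\varepsilon)+c\big(T+\|z(0)\|^2\big),\quad s'\in\mathcal U,\tag{17}$$
$$\|\Delta\|\le c\Big(N+\|z(0)\|^2+\sum_{t=1}^N\|w(t)\|^2\Big),\tag{18}$$
$$\|z(N)\|\le c\rho^N\|z(0)\|+c\sqrt T+c\sum_{t=1}^N\rho^{N-t}\|w(t)\|.\tag{19}$$

**Proof.** We use laws of the form $y(t)=\bar y(t)+S(Y)^{-1/2}w(t)$, where $\bar y(t)$ depends only on the past. Comparing Gaussian densities gives
$$\langle s,\Delta\rangle=N\varphi_s(Y)+\tfrac12\sum_{t=1}^N\big(q_s(\chi(t),y(t))-\|w(t)\|^2\big).\tag{20}$$
We first prove (17) for $s'=s$, with $\varepsilon/2$ in place of $\varepsilon$.

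*Feedback inputs.* Choose $\gamma$ attaining the infimum in (11) within $\varepsilon/2$. Take $Y=Y_\gamma$ and $\bar y=K_\gamma\chi$. By (7) and (8), the summand in (20) is at most
$$\|z(t-1)\|_Y^2-\|z(t)\|_Y^2+\gamma\|v(t-1)\|^2.$$
Summing and using (2) gives the bound.

*At once and open-loop inputs.* Split each signal into an active part and a passive part, marked $a$ and $p$. The active part obeys (1) with input $v$ and is chosen as follows.

- For at once inputs, take $z^a(0)=0$ and $y^a=K_\gamma\chi^a$, with $\gamma>g(s)$ and $(\gamma-g(s))P\le\varepsilon/2$. By (10), $\sum q_s(\chi^a,y^a)\le\gamma NP$.
- For open-loop inputs, extend the $N$ inputs by zero to all integer times. Take $y^a=\bar G_sv$, and let $\chi^a$ be the square-summable solution of (1). By Parseval's identity, $\sum q_s(\chi^a,y^a)\le\kappa(s)NP$.

In both cases the active part is the convolution of $v$ with a summable kernel. Its size is thus at most $c\sqrt T$ at each time, and its energy is at most $cN$. Moreover, $\chi^a$ and $y^a$ at times $iT+1,\dots,(i+1)T$ are known at time $iT$.

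The passive part obeys (1) with zero input, $z^p(0)=z(0)-z^a(0)$, and
$$y^p=K^\circ\chi^p+S(Y^\circ)^{-1/2}w.$$
Thus (20) holds with $Y=Y^\circ$. By (7),
$$\sum_{t=1}^N\big(q_s(\chi^p,y^p)-\|w\|^2\big)\le\|z^p(0)\|^2_{Y^\circ}\le c\big(T+\|z(0)\|^2\big).$$

It remains to bound the cross terms of $q_s$. Given the past at time $iT$, the conditional mean of the passive part decays geometrically from $z^p(iT)$. Hence the expected sum of the cross terms is at most
$$c\sqrt T\sum_{i<N/T}\mathbb E_Q\|z^p(iT)\|\le\frac{cN}{\sqrt T}+c\big(T+\|z(0)\|^2\big).$$
This gives the required bound for large $T$.

*Remaining estimates.* Each one-step log-likelihood ratio is bounded in magnitude by $c(1+\|\chi\|^2+\|y\|^2+\|w\|^2)$. The loops $F+LK^\circ$ and $F+LK_\gamma$ are Schur. The input has energy at most $NP$ and amplitude at most $\sqrt{TP}$. Together with the bounds on the active part, these facts give (18) and (19).

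Finally, (18) extends (17) from $s$ to a neighborhood that does not depend on $T$ or $N$. ∎

#### 3.2.3 Continuity

**Lemma 4.** $H_{\rm ao}$ and $H_{\rm fb}$ are continuous on $\mathcal S$.

**Proof.** Let $H$ be either function, and take $z(0)=0$. Jensen's inequality gives
$$-\log\int p^{s'}\le\mathbb E_Q\langle s',\Delta\rangle.$$

For $s'\in\mathcal U$, repeat the law of Lemma 2 for $s'$ over $N/T$ intervals, and use the density $Q$ of Lemma 3 for $s$. Letting $N\to\infty$ gives $H(s')\le H(s)+2\varepsilon$. Thus $H$ is upper semicontinuous.

If $s'\ge(1-\delta)s$, Hölder's inequality gives $\int p^{s'}\le(\int p^s)^{1-\delta}$. Using Lemma 2 for $s$ and Lemma 3 for $s'$ now gives $H(s')\ge(1-\delta)H(s)$. These $s'$ form a neighborhood of $s$ in $\mathcal S$, so $H$ is also lower semicontinuous. ∎

## 4 Optimal Fault Diagnosis

With more than two modes, the useful weights $s$ change as evidence accumulates. A Hamilton–Jacobi equation specifies how to select them.

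### 4.1 Preliminaries

Extend a continuous function $H$ on $\mathcal S$ to $\mathbb R^f$ by composing it with the Euclidean projection onto $\mathcal S$. Consider
$$\partial_tV=H(\nabla_DV),\qquad V(0,D)=\psi(D).\tag{21}$$
Here $t$ is the remaining time, and $D$ records the evidence against each mode.

A viscosity solution satisfies $a\le H(s)$ for every $(a,s)$ in its superdifferential, and $a\ge H(s)$ for every $(a,s)$ in its subdifferential, at points with $t>0$.

**Proposition 1** ([18]–[20])**.** For a continuous Hamiltonian and Lipschitz initial data, the equation $\partial_tV=H(\nabla V)$ has a unique viscosity solution that is uniformly continuous on bounded time strips. Subsolutions and supersolutions in this class remain ordered if their initial data are ordered. If the initial function $V_0$ is convex, with convex conjugate $V_0^*$, then
$$V(t,D)=\sup_s\{\langle s,D\rangle-V_0^*(s)+tH(s)\}.$$

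Write $\mathcal V[H]=V(1,0)$ for the solution of (21). Comparison and uniqueness show that $V$ is nondecreasing in $D$, and that
$$V(t,D+a\mathbf 1)=V(t,D)+a,\qquad V(\lambda t,\lambda D)=\lambda V(t,D)\quad(\lambda>0).$$
They also give $|V(t,D)-V(t',D)|\le|t-t'|\max|H|$. In particular, $V$ is Lipschitz, and its spatial subgradients and supergradients lie in $\mathcal S$.

For the same reasons, $\mathcal V$ is monotone and
$$\mathcal V[\lambda H+a]=\lambda\mathcal V[H]+a\qquad(\lambda\ge0).\tag{22}$$
For $f=2$, $\psi(D)=\max_{s\in\mathcal S}\langle s,D\rangle$ is convex, so $\mathcal V[H]=\max_{\mathcal S}H$.

**Lemma 5.** There is a constant $c_0$ such that, for each $M>0$, there are functions $V^+$ and $V^-$ with $|V^\pm-V|\le c_0M$ and the following property. For $t>c_0M$, there are measurable choices $s^\pm=s^\pm(t,D)\in\mathcal S$ such that
$$V^+(t-\tau,D+\Delta)\ge V^+(t,D)+\langle s^+,\Delta\rangle-\tau H(s^+)-\frac{\tau^2+\|\Delta-a\mathbf 1\|^2}{2M},\tag{23}$$
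$$V^-(t-\tau,D+\Delta)\le V^-(t,D)+\langle s^-,\Delta\rangle-\tau H(s^-)+\frac{\tau^2+\|\Delta-a\mathbf 1\|^2}{2M}\tag{24}$$
for all $\tau\in[0,t]$, $\Delta\in\mathbb R^f$ and $a\in\mathbb R$.

**Proof.** Define
$$V^+(t,D)=\max_{t'\ge0,\,D'}\Big\{V(t',D')-\frac{(t-t')^2+\|D-D'\|^2}{2M}\Big\}.$$
Since $V$ is Lipschitz, the maximum is attained within distance $c_0M$ of $(t,D)$, and $|V^+-V|\le c_0M$. Select the lexicographically first maximizer. If $t>c_0M$, then $t'>0$.

The pair $\big((t'-t)/M,\,s^+\big)$, with $s^+=(D'-D)/M$, lies in the superdifferential of $V$ at $(t',D')$. Hence $s^+\in\mathcal S$ and $(t'-t)/M\le H(s^+)$.

Using the same point $(t',D')$ in the maximum defining $V^+(t-\tau,D+\Delta)$ gives (23) for $a=0$. The general case follows from $V^+(t,D+a\mathbf 1)=V^+(t,D)+a$.

For $V^-$, minimize with the opposite sign of the penalty, and use the subdifferential inequality. ∎

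### 4.2 The Exact Exponents

**Theorem 1.** Consider the setting of Section 2, with Assumption 1 and budget (2). Then
$$E_{\rm fb}=\mathcal V[H_{\rm fb}],\qquad E_{\rm ao}=\mathcal V[H_{\rm ao}],\qquad E_{\rm ol}\le\sup_{\mathcal S}H_{\rm ol}.$$
The two equalities remain true with lower limits in (4). For two modes, they read
$$E_{\rm fb}=\max_{s\in\mathcal S}\ \inf_{\gamma>g(s)}\big\{\varphi_s(Y_\gamma)+\tfrac12\gamma P\big\},\qquad E_{\rm ao}=\max_{s\in\mathcal S}\big\{H_0(s)+\tfrac12g(s)P\big\}.$$

**Proof.** We apply Lemma 5 with $M=\sqrt n$. Fix $\varepsilon\in(0,1)$.

*Achievability.* Let $H$ be $H_{\rm fb}$ or $H_{\rm ao}$. By Lemma 4 and compactness, there is a finite set $\mathcal S_0\subset\mathcal S$ such that every $s'\in\mathcal S$ has a representative $s\in\mathcal S_0$ with
$$s'\ge(1-\varepsilon)s,\qquad H(s')\le H(s)+\varepsilon.$$
Take any $T$ large enough that Lemma 2 applies throughout $\mathcal S_0$ and $\varepsilon T\ge\log2$.

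For the conditional densities of one interval, define
$$\tilde p_\mu=\max\big\{p_\mu,\ e^{-R}\max_\nu p_\nu\big\},\qquad\Delta_\mu=-\log\tilde p_\mu.$$
The entries of $\Delta$ differ by at most $R$. Let $\sigma$ be the smallest positive entry of any vector in $\mathcal S_0$. For $s\in\mathcal S_0$,
$$\tilde p^{\,s}\le p^s+e^{-\sigma R}\max_\nu p_\nu.$$
We can therefore fix $R$ so that $\int\tilde p_\mu\le2$ and, under the law of Lemma 2 for $s$,
$$\int\tilde p^{\,s}\le2\exp\big(-T(H(s)-\varepsilon)\big).$$
If $s$ represents $s'$, Hölder's inequality then gives
$$\int e^{-\langle s',\Delta\rangle}\le\exp\big(-T(H(s')-c_1\varepsilon)\big),\qquad c_1=3+\max_{\mathcal S}H.\tag{25}$$

The input law is as follows. Let $D$ be the sum of the vectors $\Delta$ of the completed intervals. At the start of an interval with remaining time $t>c_0M+T$, compute $s^+(t,D)$ and apply the law of its representative. Afterwards use $v=0$. This law is admissible and belongs to the required class.

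By (23) and (25), integration over one interval gives
$$\int e^{-V^+(t-T,D+\Delta)}\le\exp\Big(-V^+(t,D)+c_1\varepsilon T+\frac{T^2+fR^2}{2M}\Big).$$
Iterate this bound. Initially $V^+(n,0)=n\mathcal V[H]+O(\sqrt n)$, and at the end $V^+=\psi(D)+O(\sqrt n)$. Thus, over the data collected until then,
$$\int e^{-\psi(D)}\le\exp\big(-n\mathcal V[H]+c_1\varepsilon n+O(\sqrt n)\big).$$
Since $\tilde p_\mu\ge p_\mu$ in each interval, the integrand dominates $p_{(2)}$. The remaining data cannot increase the optimal error. By (3), the exponent is at least $\mathcal V[H]-c_1\varepsilon$.

*Converse.* For the feedback and at once classes, let $H=H_{\mathcal C}$. For the open-loop class, let $H$ be the constant $\sup H_{\rm ol}$, which is finite because $H_{\rm ol}\le H_{\rm ao}$.

Shrink the neighborhood $\mathcal U$ of each $s$ in Lemma 3 so that $H_{\mathcal C}(s)\le H(s')+\varepsilon$ for $s'\in\mathcal U$. Choose a finite subcover, with common constants $c$, $\rho$ and $T_0$.

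Fix $T\ge T_0$ and a large multiple $N$ of $T$. The optimal error is nonincreasing in $n$, so we may assume that $N$ divides $n$. Fix any admissible input law in $\mathcal C$.

We construct an output density $Q$ in blocks of $N$ steps. Let $D_\mu=\log(Q/p_\mu)$ be accumulated over the completed blocks. If the remaining time satisfies $t>c_0M$, use the density of Lemma 3 for a member of the subcover containing $s^-(t,D)$. In the remaining blocks, use any fixed member.

Take $N$ large enough that $c\rho^N\le1/2$. By (19) and Minkowski's inequality, $\mathbb E_Q\|z\|^4\le cT^2$ at all block boundaries, with $c$ independent of $T$, $N$, $n$ and the input law. By (18), the block increments satisfy $\mathbb E_Q\|\Delta\|^2\le cN^2$.

By (17) and (24), the expected increase of $V^-$ in a block with $t>c_0M$ is at most
$$2\varepsilon N+cT+cN^2/M.$$
The final $O(\sqrt n)$ steps change $\mathbb E_Q\psi(D)$ by $O(\sqrt n)$. Hence, at time $n$,
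$$\mathbb E_Q\psi(D)\le n\big(\mathcal V[H]+2\varepsilon+cT/N\big)+O(\sqrt n),$$
uniformly over the input law. By (3) and Jensen's inequality,
$$fJ\ge\int p_{(2)}=\mathbb E_Q\,e^{-\psi(D)}\ge\exp\big(-\mathbb E_Q\psi(D)\big).$$
Let $n\to\infty$, then $N\to\infty$, then $T\to\infty$, and finally $\varepsilon\to0$. This proves all three upper bounds. The two-mode formulas follow from Proposition 1. ∎

**Remark 2.** For two modes, $p_{(2)}\le p^s$, so the weights can be held at a maximizer of $H$. The at once exponent is then approached by repeating one waveform and choosing only its sign, as in (13). One bit of feedback per interval suffices.

### 4.3 The Price of Committing At Once

**Theorem 2.** In the setting of Theorem 1, for any number of modes, any dimensions and any $P>0$,
$$E_{\rm ao}\le E_{\rm fb}\le2E_{\rm ao},\qquad E_{\rm fb}-E_{\rm ao}\le\sup_{s\in\mathcal S}\sqrt{2H_0(s)g(s)P}.$$
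If all modes have the same whitening filter $W_\mu$, then $E_{\rm fb}=E_{\rm ao}$.

**Proof.** At once laws are feedback laws, which gives the first inequality.

Since $\varphi_s$ is concave and $\varphi_s(0)\ge0$, we have $\varphi_s(\lambda Y)\le\lambda\varphi_s(Y)$ for $\lambda\ge1$. By (9), omitting the argument $s$,
$$H_{\rm fb}\le\inf_{\gamma>g}\Big\{\frac{\gamma H_0}{\gamma-g}+\frac{\gamma P}2\Big\}=H_0+\frac{gP}2+\sqrt{2H_0gP}\le2H_{\rm ao}.$$
Theorem 1, monotonicity of $\mathcal V$ and (22) give both upper bounds.

If the whitening filters coincide, then all $p_\mu$ coincide for $z(0)=0$ and $v=0$. Equation (12) then gives $H_0\equiv0$. ∎

## 5 Analytical Study

Both examples have two modes and scalar input and output. In both, $\xi$ is standard white Gaussian noise.

### 5.1 Sharpness of the Factor Two

**Theorem 3.** The supremum of $E_{\rm fb}/E_{\rm ao}$ is $2$, even over first-order systems with two modes.

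**Proof.** For $0<h<1$, take $P=h^2$ and
$$\text{mode 1: }y(t)=\xi(t),\qquad\text{mode 2: }y(t)=hy(t-1)+v(t-1)+\xi(t).$$
Assumption 1 holds. The prediction of mode 1 is zero. For mode 2, $z=hy$ and $\chi(t+1)=z(t)+v(t)$, so $q_s=s_1y^2+s_2(y-\chi)^2$. The limiting Riccati equations are
$$X=s_2-\frac{s_2^2}{1+h^2Y},\qquad Y=\frac{\gamma X}{\gamma-X},$$
and $\varphi_s(Y)=\frac12\log(1+h^2Y)$.

At $s=(\frac12,\frac12)$ we have $X\ge\frac14$. Hence $\gamma>\frac14$ and
$$Y+\gamma\ge\frac{\gamma}{4\gamma-1}+\gamma\ge1.$$
Since $\log(1+h^2Y)+h^2\gamma\ge\log(1+h^2(Y+\gamma))$, Theorem 1 gives $E_{\rm fb}\ge\frac12\log(1+h^2)$.

For every $s$, the passive equation gives $Y^\circ\le1$, and then $Y^\circ\le\frac14+h^2$. Thus $H_0(s)\le h^2/8+h^4/2$.

The strictly causal choice $y=\chi/2$ gives $q_s=\chi^2/4$ and $\chi(t+1)=\frac h2\chi(t)+v(t)$. Thus $g(s)\le(2-h)^{-2}$.

It follows that $E_{\rm ao}\le h^2/4+O(h^3)$. By Theorem 2, the ratio tends to $2$ as $h\to0$. ∎

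### 5.2 Unbounded Advantage over Open-Loop Design

**Theorem 4.** The ratio $E_{\rm ao}/E_{\rm ol}$ is unbounded over systems with two stable modes and scalar input and output.

**Proof.** For an integer $r\ge1$, let
$$W_1=(1-\tfrac12\zeta^{-1})^r,\qquad W_2=(1+\tfrac12\zeta^{-1})^r,\qquad G_1=0,\qquad G_2=\frac{\zeta^{-1}}{W_1W_2}.$$
Mode $\mu$ is $y=G_\mu v+W_\mu^{-1}\xi$. All of $G_\mu$, $W_\mu$ and $W_\mu^{-1}$ are stable, so the modes have innovation realizations satisfying Assumption 1, with $\Sigma_\mu=1$.

The first Markov parameters of $G_1$ and $G_2$ are $0$ and $1$. By Lemma 1,
$$g(\tfrac12,\tfrac12)\ge\Phi_1(0,1)=\min_y\tfrac12\big(y^2+(y-1)^2\big)=\tfrac14.$$
Hence $E_{\rm ao}\ge P/8$.

On the unit circle, $|1-\frac12\zeta^{-1}|^2+|1+\frac12\zeta^{-1}|^2=\frac52$. Thus $\max\{|W_1|^2,|W_2|^2\}\ge(5/4)^r$, and
$$\kappa(s)=\sup_{|\zeta|=1}\frac{s_1s_2}{s_1|W_1|^2+s_2|W_2|^2}\le(4/5)^r.$$
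Theorem 1 gives $E_{\rm ol}\le\sup H_0+\frac12(4/5)^rP$. Since $H_0$ does not depend on $P$,
$$\liminf_{P\to\infty}\frac{E_{\rm ao}}{E_{\rm ol}}\ge\frac14\Big(\frac54\Big)^r.$$
Letting $r\to\infty$ completes the proof. ∎

**Remark 3.** An input fixed in advance can be masked by noise that occurs before the input is applied. An at once law has already observed that noise, and chooses its sign so that no cancellation occurs. Only later noise can then mask the input. This is why the causal distance $g$ replaces the pointwise distance $\kappa$. It also gives a precise meaning, in this setting, to the requirement in [3] that the modes be far apart.

## 6 Conclusion

This paper determined the optimal misidentification exponents of feedback and at once probing for finitely many stable linear Gaussian modes, with steady-state filters and an energy budget on long intervals. Committing the input at once retains at least half of the best feedback exponent, and this fraction is sharp. Fixing the input before the test has no such guarantee.

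For more than two modes, the formulas require solving a Hamilton–Jacobi equation whose dimension grows with the number of modes. Exact exponents under pointwise state and input constraints, under a single budget for the whole test, or with an unknown fault time are not obtained here.
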